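# Existence of optimal piecewise constant Dirichlet controls: a sharp threshold for the regularity of the target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sturm recently formulated Dirichlet control with piecewise constant controls as a multimaterial topology optimisation problem. We ask for which targets this problem has a solution. On smooth bounded domains in dimension two and three, the answer changes exactly at $H^{1/2}(\Omega)$. For $0\le s<\frac12$, almost every target in $H^s(\Omega)$ admits an optimal measurable partition. For $s\ge\frac12$, almost no target admits an optimal or even a stationary partition, apart from those whose control is constant on each component of the boundary. Both statements hold in the sense of Baire category and in the sense of prevalence. In the second, the exceptional set is also null for every non-degenerate Gaussian measure. On the ball we deduce a dichotomy for targets with isotropic harmonic Gaussian noise. The main step is a phase separation estimate for a two-phase thin obstacle problem whose obstacle is only in $H^1$.

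## 1 Introduction

Let $\Omega\subset\mathbf R^d$, $d\in\{2,3\}$, be a bounded domain with $C^\infty$ boundary $\Gamma$. Fix $M\ge2$, vectors $a\le b$ in $\mathbf R^M$, $\lambda>0$ and $f\in L^2(\Omega)$. These assumptions hold throughout. For a target $u_{\rm ref}\in L^2(\Omega)$, Sturm [18] considers the minimisation of

$$
\mathcal J(S):=\min_{a\le\alpha\le b}J(S,\alpha),\qquad J(S,\alpha):=\int_\Omega(u_{S,\alpha}-u_{\rm ref})^2\,dx+\lambda|\alpha|^2, \tag{1.1}
$$

over partitions $S=(S_1,\dots,S_M)$ of $\Gamma$. The state $u_{S,\alpha}$ is the very weak solution of

$$
-\Delta u=f\ \text{ in }\Omega,\qquad u=\alpha_S:=\sum_{k=1}^M\alpha_k\chi_{S_k}\ \text{ on }\Gamma .
$$

The choice $a=b$ fixes the values $\alpha_k$, and then $\lambda$ plays no role.

In [18] the topological derivative of $\mathcal J$ is computed and used in a level-set method. The existence of a minimiser is not discussed, and the targets in the numerical tests are generated by a partition. We ask what happens for other targets. Call a control *trivial* if it is constant on each connected component of $\Gamma$. For measurable partitions we prove the following (Theorems 4.3 and 5.4).

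1. If $0\le s<\frac12$, then (1.1) has a solution for all targets in $H^s(\Omega)$ outside a meagre and shy set.
2. If $s\ge\frac12$, then for all targets in $H^s(\Omega)$ outside a meagre and Gaussian null set, only trivial controls can satisfy the first order conditions. In particular, there is no solution unless a trivial control is optimal.
3. If $s\ge1$, the second statement holds for every target.

For $a=b$ we also obtain a concrete version of the second statement: it holds for $u_{\rm ref}+t$, for *every* $u_{\rm ref}\in H^{1/2}(\Omega)$ and almost every constant $t$.

The first and third statements have short proofs. The second is the main result, and it raises three difficulties.

- For $s<1$ it can fail for individual targets, as the test cases of [18] show. It therefore does not follow from a regularity theorem for optimal controls.
- The optimality system is a two-phase obstacle problem of order one on $\Gamma$. Its obstacle is only in $H^1(\Gamma)$, and may be unbounded when $d=3$.
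- The values $\alpha$ vary with the target, and we have no comparison principle on a general domain.

For Dirichlet control with an $L^2$ control cost, the regularity of optimal controls is well understood; see for instance [2]. Without such a cost, a shape problem is typically solvable when its relaxation has a bang-bang solution; see [16] for Robin coefficients. The genericity results known to us point towards existence. Clason, Tameling and Wirth [8] prove, for a class of tracking problems, that targets with discrete-valued optimal controls are dense. Domínguez Corella and Wachsmuth [10] prove that a generic linear $L^\infty$ perturbation of an affine problem has a bang-bang minimiser. Our first statement is of this kind. The second shows that for (1.1) generic existence turns into generic non-existence, and identifies where this happens.

For the two-phase thin obstacle problem, Allen, Lindgren and Petrosyan [1] proved that the phases cannot touch when the obstacle is zero. Colombo and Figalli [9] extended this to regular obstacles, with an application to $C^{2,\alpha}$ potentials; see also [7]. For $H^1$ obstacles the phases can touch. We prove instead a weaker separation property at Lebesgue points of the gradient of the obstacle, uniformly in a parameter. The use of one-parameter families is borrowed from the theory of generic regularity [9, 12].

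## 2 The very weak Dirichlet problem as an operator on the boundary

We write $\langle\cdot,\cdot\rangle$ for the pairing of $L^2(\Gamma)$, $n$ for the outer normal and $B_r(x):=\{z\in\Gamma:|z-x|<r\}$. The mean value over a set $B$ is denoted by $\operatorname{avg}_B$.

For $v\in L^2(\Omega)$ let $z_v\in H^2(\Omega)\cap H^1_0(\Omega)$ solve $-\Delta z_v=v$. The very weak solution with boundary datum $g$ is $Pg+z_f$, where $P$ is the harmonic extension. Its adjoint is $P^*v=-\partial_nz_v$. Set

$$
K:=P^*P,\qquad F:=P^*(u_{\rm ref}-z_f).
$$

Up to an additive constant we have $J(S,\alpha)=E_F(\alpha_S,\alpha)$, where

$$
E_F(g,\alpha):=\langle Kg,g\rangle-2\langle F,g\rangle+\lambda|\alpha|^2 .
$$

The problem thus depends on the target only through $F$.

Let $\Phi$ be the fundamental solution of $-\Delta$, and let $Vg(x):=\int_\Gamma\Phi(x-z)g(z)\,dS(z)$ be the single layer operator. Let $\Lambda$ be the Dirichlet-to-Neumann map and $L:=1+\Lambda$. We use the following known facts.

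**Theorem 2.1.**

(a) For $s\ge0$, the map $P^*:H^s(\Omega)\to H^{s+1/2}(\Gamma)$ is bounded and onto.

(b) The operators $K$, $V$, $\frac12L^{-1}$ and $\frac12(1-\Delta_\Gamma)^{-1/2}$ are classical pseudodifferential operators of order $-1$, all with principal symbol $1/(2|\zeta|)$. An operator of order $-k$, $k\in\{0,1,2\}$, maps $L^p(\Gamma)$ boundedly into $W^{k,p}(\Gamma)$ for $1<p<\infty$.

(c) The operators $L^{-1}$ and $(1+\tau L)^{-1}$, $\tau>0$, preserve non-negativity.

(d) A function $u\in L^2(\Gamma)$ belongs to $H^1(\Gamma)$ if and only if there is $0\le m\in L^2(\Gamma)$ such that, for $x,y$ outside a null set,

$$
|u(x)-u(y)|\le|x-y|\,(m(x)+m(y)). \tag{2.1}
$$

The gradient of such a function vanishes a.e. on each of its level sets.

(e) An $H^{1/2}$ function on a Euclidean ball which takes finitely many values is constant.

Item (a) is elliptic regularity together with the trace theorem. For (b) see [3, 11] for $K$, and [19] for the other assertions. Item (c) is the maximum principle for the Robin problem. The characterisation in (d) is due to Hajłasz [14], and (e) can be found in [4].

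Since $K$ is elliptic, self-adjoint and injective, $A:=K^{-1}$ is an operator of order one. By (b),

$$
K=V+Q=\tfrac12(1-\Delta_\Gamma)^{-1/2}+Q',\qquad A=2L+R, \tag{2.2}
$$

where $Q,Q'$ have order $-2$ and $R$ has order $0$. The norm $\|\psi\|_*:=\langle A\psi,\psi\rangle^{1/2}$ is equivalent to that of $H^{1/2}(\Gamma)$, and

$$
\|Kg\|_*=\|Pg\|_{L^2(\Omega)},\qquad|\langle\psi,g\rangle|\le\|\psi\|_*\|Pg\|_{L^2(\Omega)} .
$$

Because $d\le3$, we have $H^{1/2}(\Gamma)\subset L^4(\Gamma)$ and $W^{1,4}(\Gamma)\subset C(\Gamma)$.

For bounded $g$, the function $Vg$ need not be Lipschitz continuous. It does have an approximate slope at every scale. Let $\Pi_x$ be the orthogonal projection onto $T_x\Gamma$, let $c_d:=|\mathbb S^{d-1}|^{-1}$, and define

$$
\sigma_r(x):=c_d\int_{\Gamma\setminus B_r(x)}\frac{\Pi_x(z-x)}{|z-x|^d}\,g(z)\,dS(z).
$$

**Lemma 2.2.** There is a constant $C$, depending only on $\Omega$ and on a bound for $\|g\|_{L^\infty}$, such that

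$$
|\sigma_r(x)-\sigma_\rho(x)|\le C\log(2\rho/r)\qquad\text{for }0<r\le\rho, \tag{2.3}
$$

$$
|Vg(y)-Vg(x)-\sigma_r(x)\cdot(y-x)|\le Cr\qquad\text{for }x,y\in\Gamma,\ |y-x|\le r. \tag{2.4}
$$

*Proof.* Each dyadic annulus contributes a bounded amount to $\sigma_r$, which gives (2.3).

For (2.4) we split the integral defining $Vg(y)-Vg(x)$. The integral of $|\Phi(y-z)-\Phi(x-z)|$ over $B_{2r}(x)$ is at most $Cr$. Outside $B_{2r}(x)$,

$$
\Phi(y-z)-\Phi(x-z)=c_d\frac{(z-x)\cdot(y-x)}{|z-x|^d}+O\big(r^2|z-x|^{-d}\big),
$$

and the remainder integrates to $O(r)$. The normal component of $z-x$ is $O(|z-x|^2)$, so it also contributes $O(r)$. Finally, $\sigma_{2r}=\sigma_r+O(1)$. ∎

## 3 Stationary partitions and relaxation

A partition consists of disjoint measurable sets which cover $\Gamma$ up to a null set. As in [18], partitions converge if their characteristic functions converge in $L^1(\Gamma)$. The partitions into open sets are dense, and $\mathcal J$ is continuous. Restricting to open sets, as is done in [18], therefore does not change the infimum, and our non-existence results apply to that class as well.

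With a control $g$ we associate

$$
w:=F-Kg .
$$

In terms of the adjoint state $p$ of [18] we have $w=-\frac12\partial_np$. The topological derivative found there reads $D^{ij}\mathcal J(S)=2(\alpha_i-\alpha_j)w$ on $S_i$.

**Definition 3.1.** A pair $(S,\alpha)$ is *stationary* if $J(S,\alpha)=\mathcal J(S)$ and, with $g=\alpha_S$,

$$
(\alpha_i-\alpha_j)\,w\ge0\quad\text{a.e. on }S_i,\qquad\text{for all }i,j .
$$

It is *trivial* if $\alpha_S$ is trivial.

The relaxation of (1.1) splits into finitely many convex problems. For a pair $I=(I^-,I^+)$ of disjoint non-empty subsets of $\{1,\dots,M\}$, put

$$
\underline\alpha:=\max_{i\in I^-}\alpha_i,\qquad\overline\alpha:=\min_{j\in I^+}\alpha_j,
$$

$$
\mathcal C_I:=\{(g,\alpha)\in L^2(\Gamma)\times\mathbf R^M:\ a\le\alpha\le b,\ \underline\alpha\le g\le\overline\alpha\}.
$$

We consider only those $I$ for which this closed, bounded and convex set is non-empty. The strictly convex functional $E_F$ has a unique minimiser $(g,\alpha)$ in $\mathcal C_I$, characterised by

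$$
-\langle w,g'-g\rangle+\lambda\,\alpha\cdot(\alpha'-\alpha)\ge0\qquad\text{for all }(g',\alpha')\in\mathcal C_I. \tag{3.1}
$$

Taking $\alpha'=\alpha$ gives

$$
g=\overline\alpha\ \text{ a.e. on }\{w>0\},\qquad g=\underline\alpha\ \text{ a.e. on }\{w<0\}. \tag{3.2}
$$

This is the two-phase obstacle problem mentioned in the introduction. It implies that, for $x,y$ outside a null set,

$$
(g(x)-g(y))\,(w(x)-w(y))\ge0. \tag{3.3}
$$

**Lemma 3.2.**

(a) A local minimiser $S$ of $\mathcal J$, together with its optimal $\alpha$, is stationary.

(b) If $(S,\alpha)$ is stationary and non-trivial, then $(\alpha_S,\alpha)$ minimises $E_F$ in some $\mathcal C_I$.

*Proof.* ad (a): Moving a set $D\subset S_i$ to $S_j$ changes $J$ by

$$
2(\alpha_i-\alpha_j)\int_Dw\,dS+(\alpha_i-\alpha_j)^2\langle K\chi_D,\chi_D\rangle .
$$

The last term is $O(|D|^{5/4})$, since $K:L^4\to L^\infty$ is bounded. If $(\alpha_i-\alpha_j)w\le-\varepsilon<0$ on a subset of $S_i$ of positive measure, then every sufficiently small part $D$ of this subset with $|D|>0$ decreases $J$.

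ad (b): Let $I^-$ and $I^+$ consist of the indices at which $\alpha_k$ is minimal and maximal, respectively. Stationarity gives $w\ge0$ on $S_k$ for $k\notin I^-$, and $w\le0$ on $S_k$ for $k\notin I^+$. For $(g',\alpha')\in\mathcal C_I$ we thus have $wg'\le w\alpha_k'$ on every $S_k$. The left-hand side of (3.1) is therefore at least

$$
\sum_k\Big(\lambda\alpha_k-\int_{S_k}w\,dS\Big)(\alpha_k'-\alpha_k).
$$

This is non-negative because $\alpha$ minimises $J(S,\cdot)$. ∎

Next we study the dependence on $F$, using Kato's inequality in the manner of Brezis and Strauss [6]. Put $c_0:=\lambda^{-1/2}$ if $a\ne b$, and $c_0:=0$ if $a=b$.

**Lemma 3.3.** Let $F,\psi\in H^1(\Gamma)$. Let $(g_t,\alpha(t))$ minimise $E_{F+t\psi}$ in $\mathcal C_I$, and set $w_t:=F+t\psi-Kg_t$. There are a constant $C=C(\Omega,\lambda)$ and a function $0\le\mu\in H^1(\Gamma)$ such that, for all $t,t'\in\mathbf R$:

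(a) $|\alpha(t')-\alpha(t)|\le c_0\|\psi\|_*\,|t'-t|$;

(b) $\|g_{t'}-g_t\|_{L^1}\le C\|\psi\|_{H^1}\,|t'-t|$;

(c) $|w_{t'}-w_t|\le\mu\,|t'-t|$ a.e. on $\Gamma$.

*Proof.* Let $\varepsilon:=t'-t>0$, and denote the differences by $\delta g$, $\delta\alpha$, $\delta w$. Adding the two inequalities (3.1) gives

$$
\|P\delta g\|_{L^2}^2+\lambda|\delta\alpha|^2\le\varepsilon\langle\psi,\delta g\rangle\le\varepsilon\|\psi\|_*\|P\delta g\|_{L^2}.
$$

This proves (a), and also $\|\delta w\|_*\le2\varepsilon\|\psi\|_*$.

Where $\delta w>0$, either $w_{t'}>0$ or $w_t<0$. In both cases (3.2) gives $\delta g\ge-|\delta\alpha|$. Likewise, $\delta g\le|\delta\alpha|$ where $\delta w<0$. Hence the function $\gamma:=\operatorname{sign}(\delta g)\,(|\delta g|-|\delta\alpha|)_+$ satisfies $\gamma\,\delta w\ge0$ and $|\delta g-\gamma|\le|\delta\alpha|$. Applying $A$ to $\delta w=\varepsilon\psi-K\delta g$ yields

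$$
2L\,\delta w+\gamma=\phi:=\varepsilon A\psi-R\,\delta w-(\delta g-\gamma),\qquad\|\phi-\varepsilon A\psi\|_{L^4}\le C\varepsilon\|\psi\|_* .
$$

Choose a function $\theta$ with $|\theta|\le1$, $\theta\,\delta w=|\delta w|$ and $\theta\gamma=|\gamma|$. By Theorem 2.1(c),

$$
\theta\big(\delta w-(1+\tau L)^{-1}\delta w\big)\ge|\delta w|-(1+\tau L)^{-1}|\delta w| .
$$

Both $\delta w$ and $|\delta w|$ lie in $H^1(\Gamma)$, the domain of $L$. Dividing by $\tau$ and letting $\tau\searrow0$ gives $\theta L\delta w\ge L|\delta w|$. Consequently,

$$
2L|\delta w|+|\gamma|\le|\phi| .
$$

Integration over $\Gamma$ gives (b), since $L1=1$. Applying $L^{-1}$, which maps $L^4$ into $L^\infty$, gives (c) with $\mu:=L^{-1}|A\psi|+C\|\psi\|_*$. ∎

## 4 Existence for rough targets

A Borel set in a separable Hilbert space is *shy* if some compactly supported probability measure vanishes on all its translates. Its complement is then called prevalent [15]. The set is *Gaussian null* if it is null for every non-degenerate Gaussian measure, with arbitrary mean [17]. Gaussian null sets are shy.

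**Definition 4.1.** A measurable function $F$ on $\Gamma$ is *rough* if $\{F=\varphi\}$ is a null set for every $\varphi\in H^1(\Gamma)$.

The next lemma is a variant of the classical non-differentiability of Gaussian fields; compare [13].

**Lemma 4.2.** Let $X$ be a jointly measurable Gaussian field on $\Gamma$ such that

$$
\frac{\operatorname{Var}(X(x)-X(y))}{|x-y|^2}\to\infty\qquad\text{uniformly as }|x-y|\to0 .
$$

Then, for every measurable $F$, the function $Y:=F+X$ is almost surely rough.

*Proof.* For $N,l\in\mathbf N$ put

$$
W_{N,l}:=\int_\Gamma\frac{\big|\{y\in B_{1/l}(x):|Y(x)-Y(y)|\le N|x-y|\}\big|}{|B_{1/l}(x)|}\,dS(x).
$$

A normal variable with variance $v^2$ lies in a given interval with probability at most the length of the interval divided by $v$. Hence $\mathbb EW_{N,l}\to0$ as $l\to\infty$. By Fatou's lemma, almost surely $\liminf_lW_{N,l}=0$ for all $N$.

If $Y$ is not rough, then by (2.1) it is $N$-Lipschitz on a set $D$ of positive measure, for some $N$. The Lebesgue density theorem then gives $\liminf_lW_{N,l}\ge|D|>0$. ∎

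**Theorem 4.3 (existence).**

(a) Let $u_{\rm ref}\in L^2(\Omega)$ and assume that $F$ is rough. Then (1.1) has a solution, and every optimal control takes at most two values. If $F$ is also continuous, there is a solution consisting of open sets.

(b) Let $0\le s<\frac12$. The targets in $H^s(\Omega)$ for which $F$ is not rough form a meagre and shy set.

*Proof.* ad (a): Every pair $(\alpha_S,\alpha)$ lies in some $\mathcal C_I$ with $I=(\{i\},\{j\})$. Choose such an $I$ for which $\min_{\mathcal C_I}E_F$ is smallest, and let $(g,\alpha)$ be the minimiser. Since $Kg\in H^1(\Gamma)$, the set $\{w=0\}=\{F=Kg\}$ is null. By (3.2), $g=\alpha_S$ for

$$
S_j:=\{w>0\},\qquad S_i:=\{w<0\},\qquad S_k:=\emptyset\ \text{ otherwise}.
$$

This partition is optimal, and its sets are open if $F$ is continuous.

Any optimal pair is stationary and again has $w\neq0$ a.e. Its control therefore takes only the values $\max_k\alpha_k$ and $\min_k\alpha_k$.

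ad (b): For $N\in\mathbf N$, consider the functions which agree, on a set of measure at least $1/N$, with some $\varphi$ satisfying $\|\varphi\|_{H^1}\le N$. They form a closed subset of $L^2(\Gamma)$. This follows from Rellich's theorem and the upper semicontinuity of the measure of the zero set under a.e. convergence. So the exceptional targets form a countable union of closed sets.

Choose $\beta\in(s+\frac12,1)$. Lévy's fractional Brownian field on $\mathbf R^d$ satisfies $\operatorname{Var}(X(x)-X(y))=|x-y|^{2\beta}$, and its paths are locally Hölder continuous of every order less than $\beta$. By Lemma 4.2 there is thus a rough function $F_*\in H^{s+1/2}(\Gamma)$. Write $F_*=P^*v_*$ with $v_*\in H^s(\Omega)$.

Suppose that $F+tF_*$ agrees with an $H^1$ function on a set $D_t$. For $t\ne t'$, the function $F_*$ agrees with an $H^1$ function on $D_t\cap D_{t'}$, so this intersection is null. Hence $|D_t|>0$ for at most countably many $t$.

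Every line in direction $v_*$ therefore contains at most countably many exceptional targets. The exceptional set is thus shy and has empty interior. Being a countable union of closed sets, it is meagre. ∎

**Remark 4.4.** The function $F$ is continuous whenever $u_{\rm ref}\in L^q(\Omega)$ for some $q>d$. For $d=2$ this covers all targets in $H^s(\Omega)$ with $s>0$.

## 5 Non-existence for targets in $H^{1/2}$

Until the end of Proposition 5.3, we fix $I$ and $F,\psi\in H^1(\Gamma)$, and use the notation of Lemma 3.3. We choose finite Borel representatives of $F$, $\psi$ and $\mu$. The map $t\mapsto Kg_t$ is continuous into $C(\Gamma)$. Thus $w_t(x)$ is defined for all $(t,x)$ and is continuous in $t$.

Choose $m\in L^2(\Gamma)$, $m\geq1$, such that (2.1) holds for $F$ and $\psi$ at all points, with $m=\infty$ on the exceptional null set. Put

$$
m^*(x):=m(x)+\sup_{r>0}\operatorname{avg}_{B_r(x)}m .
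$$

By the maximal theorem, $m^*\in L^2(\Gamma)$.

Fix also $\kappa>0$ and $\mathcal M\subset\{1,\dots,M\}$. Let $T=T(\mathcal M,\kappa)$ be the set of all $t\in[-1/\kappa,1/\kappa]$ such that

- $\overline\alpha(t)-\underline\alpha(t)\ge\kappa$;
- $|\alpha_k(t)-\alpha_l(t)|\ge\kappa$ for distinct $k,l\in\mathcal M$;
- the *phases* $S_k(t):=\{g_t=\alpha_k(t)\}$, $k\in\mathcal M$, cover $\Gamma$ up to a null set.

By Lemma 3.3, $T$ is compact and $t\mapsto\chi_{S_k(t)}$ is continuous from $T$ into $L^1(\Gamma)$. Countably many such sets $T$ cover all parameters for which $g_t$ is non-constant and takes only the values $\alpha_1(t),\dots,\alpha_M(t)$. All constants below are independent of $t\in T$.

### A slope bound across sign changes

In general, $\sigma_r$ can be as large as $\log(1/r)$. Near a sign change of $w_t$, however, (3.2) makes each new scale oppose the slope accumulated at the larger scales.

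**Lemma 5.1.** Let $t\in T$, $r>0$, $|x-y|\le r$ and $w_t(x)w_t(y)\le0$. Then the slope $\sigma_r(x)$ associated with $g_t$ satisfies

$$
|\sigma_r(x)|+\frac{|w_t(x)|}{r}\le C\,(m^*(x)+m(y)).
$$

*Proof.* We drop $t$, write $\sigma_\rho=\sigma_\rho(x)$, and assume that $\mathfrak m:=m^*(x)+m(y)$ is finite. The functions $Qg_t$ are uniformly Lipschitz continuous. Hence (2.1), (2.2) and (2.4) give

$$
|w(z)-w(x)+\sigma_\rho\cdot(z-x)|\le C\rho\,(m(x)+m(z))\qquad\text{for }|z-x|\le\rho. \tag{5.1}
$$

In particular,

$$
|w(x)|\le|w(x)-w(y)|\le r|\sigma_r|+Cr\mathfrak m, \tag{5.2}
$$

so it suffices to bound $\sigma_r$. For $\rho\ge r$, (2.3) gives $r|\sigma_r|\le r|\sigma_\rho|+C\rho$. Together with (5.1) and (5.2), this yields

$$
\operatorname{avg}_{z\in B_\rho(x)}\big|w(z)+\sigma_\rho\cdot(z-x)\big|\le r|\sigma_\rho|+C_1\rho\,\mathfrak m. \tag{5.3}
$$

Let $\delta\in(0,\frac12)$ be a small number, to be fixed below. Suppose that

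$$
r/\delta\le\rho\le\delta\qquad\text{and}\qquad|\sigma_\rho|\ge C_1\mathfrak m/\delta .
$$

Put $e:=\sigma_\rho/|\sigma_\rho|$ and $\ell(z):=e\cdot(z-x)$. Let $g^0$ equal $\underline\alpha$ on $\{\ell>0\}$ and $\overline\alpha$ elsewhere. By (3.2), $g=g^0$ a.e. on $\{w\ell<0\}$. On $\{w\ell\geq0\}$ we have $|\ell|\le\big|\ell+w/|\sigma_\rho|\big|$. Hence (5.3) gives

$$
\operatorname{avg}_{B_\rho(x)}|\ell|\,|g-g^0|\le C\delta\rho .
$$

Let $D:=B_\rho(x)\setminus B_{\rho/2}(x)$. Since $e$ is a unit tangent vector at $x$, for small $\rho$ we have

$$
\int_D\frac{\ell(z)}{|z-x|^d}\,dS=O(\rho),\qquad\int_D\frac{|\ell(z)|}{|z-x|^d}\,dS\ge c>0 .
$$

Moreover, $\ell g^0=\frac12(\overline\alpha+\underline\alpha)\ell-\frac12(\overline\alpha-\underline\alpha)|\ell|$. It follows that

$$
e\cdot(\sigma_{\rho/2}-\sigma_\rho)=c_d\int_D\frac{\ell g}{|z-x|^d}\,dS\le-c'\kappa+C\delta
$$

with $c'>0$. Fix $\delta$ so that the right-hand side is at most $-c'\kappa/2$. Since $|\sigma_{\rho/2}-\sigma_\rho|\le C$, we obtain

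$$
|\sigma_{\rho/2}|^2\le|\sigma_\rho|^2-c'\kappa|\sigma_\rho|+C .
$$

Thus $|\sigma_{\rho/2}|\le|\sigma_\rho|$ whenever $|\sigma_\rho|$ exceeds a fixed multiple of $\mathfrak m$. Otherwise we use $|\sigma_{\rho/2}|\le|\sigma_\rho|+C$. In both cases,

$$
|\sigma_{\rho/2}|\le\max\{|\sigma_\rho|,\,C_2\mathfrak m\}\qquad\text{for all }\rho\in[r/\delta,\delta].
$$

If $r\le\delta^2$, we start from $|\sigma_\delta|\le C$ and iterate until the radius lies in $[r/(2\delta),r/\delta)$. Then (2.3) gives $|\sigma_r|\le C\mathfrak m$. If $r>\delta^2$, then $|\sigma_r|\le C$ by definition. ∎

### Separation of phases at Lebesgue points

In the next lemma it is essential that the radius $r(x)$ does not depend on $t$.

**Lemma 5.2.** For a.e. $x\in\Gamma$ there are $r(x)>0$ and a locally constant map $T\ni t\mapsto k(t,x)\in\mathcal M$ such that

$$
|S_{k(t,x)}(t)\cap B_r(x)|\ge\tfrac34|B_r(x)|\qquad\text{for all }t\in T,\ 0<r\le r(x).
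$$

In particular, for each $t\in T$ we have $g_t(x)=\alpha_{k(t,x)}(t)$ for a.e. $x$.

*Proof.* Let $x$ be an $L^2$-Lebesgue point of $\nabla F$ and $\nabla\psi$ with $m^*(x)<\infty$. It suffices to find $r(x)$ such that some phase fills three quarters of $B_r(x)$, for all $t\in T$ and $r\le r(x)$. Indeed, the volume fractions are continuous in $(t,r)$. The index of this phase is then locally constant, and hence independent of $r$. The last assertion follows from the Lebesgue density theorem.

Suppose that there are $t_j\in T$ and $r_j\to0$ for which no phase fills three quarters of $B_{r_j}(x)$. Then two phases each fill a fraction at least $1/(4M)$. Constants may now depend on $x$, and we pass to subsequences without notice.

*Step 1: rescaling.* By (3.2), $w_{t_j}\ge0$ a.e. on the phase with the larger value, and $w_{t_j}\le0$ a.e. on the other. By Chebyshev's inequality there is therefore $y\in B_{r_j}(x)$ with $w_{t_j}(x)w_{t_j}(y)\le0$ and $m(y)\le8Mm^*(x)$. Lemma 5.1 gives

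$$
|\sigma_{r_j}(x)|+|w_{t_j}(x)|/r_j\le C. \tag{5.4}
$$

Parametrise $\Gamma$ near $x$ as a graph $\xi\mapsto\Psi(\xi)$ over $T_x\Gamma\cong\mathbf R^{d-1}$, with $\Psi(0)=x$. Let $D_\rho:=\{|\xi|<\rho\}$ and

$$
g^j(\xi):=g_{t_j}(\Psi(r_j\xi))\,\chi_{D_4}(\xi),\qquad w^j(\xi):=r_j^{-1}w_{t_j}(\Psi(r_j\xi)).
$$

By (5.1), (5.4) and (2.3), the sequence $w^j$ is bounded in $L^1(D_3)$.

*Step 2: reduction to a flat operator.* Let $K_0:=\frac12(1-\Delta)^{-1/2}$ on $\mathbf R^{d-1}$. We claim that $\nabla(w^j+K_0g^j)$ converges in $L^2(D_3)$ to a limit in $H^1(D_3)$.

Write $r=r_j$, and split $g_{t_j}=g^{\rm near}+g^{\rm far}$, where $g^{\rm near}$ is the restriction to $\Psi(D_{4r})$. Then

$$
w_{t_j}=(F+t_j\psi-Qg_{t_j})-Vg^{\rm far}-Vg^{\rm near}.
$$

The rescaled gradient of the first term converges in $L^2(D_3)$ to a constant. Here we use the choice of $x$ and the boundedness of $Qg_{t_j}$ in $C^{1,1/2}(\Gamma)$.

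The gradient of $(Vg^{\rm far})\circ\Psi$ at $0$ is $\sigma_r(x)+O(1)$, which is bounded by (5.4). Its second derivatives on $D_{3r}$ are bounded by $C\int_{\Gamma\setminus B_r(x)}|z-x|^{-d}\,dS\le C/r$. So the rescaled gradient of the second term is bounded in $C^1(\overline{D_3})$.

For the third term put $v:=g^{\rm near}\circ\Psi$. In our coordinates the metric is Euclidean at $\xi=0$. Taylor expansion of the symbol of $V$ gives, near $0$,

$$
V=K_0+\sum_{i=1}^{d-1}\xi_iQ_i+Q_0,
$$

where $Q_i$ has order $-1$ for $i\geq1$ and $Q_0$ has order $-2$. The operators $\nabla Q_i$ are bounded on $L^2$, and $Q_i$ and $\nabla Q_0$ map $L^4$ into $L^\infty$. Hence

$$
\|\nabla(V-K_0)v\|_{L^2(D_{3r})}\le Cr\|v\|_{L^2}+Cr^{(d-1)/2}\|v\|_{L^4}=o\big(r^{(d-1)/2}\big).
$$

This part tends to zero in $L^2(D_3)$ after rescaling. Finally, $K_0v$ rescales to $\frac12(r^2-\Delta)^{-1/2}g^j$. The Fourier multiplier of

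$$
\nabla\big((r^2-\Delta)^{-1/2}-(1-\Delta)^{-1/2}\big)
$$

is bounded by $\min\{1,|\zeta|^{-2}\}$, so this operator maps $g^j$ to a bounded sequence in $H^1$. The claim now follows from Rellich's theorem.

By Poincaré's inequality, $w^j+K_0g^j$ converges in $H^1(D_3)$ to a limit in $H^2(D_3)$. Take $0\le\eta\in C_c^\infty(D_3)$ with $\eta=1$ on $D_2$. The commutator $[K_0,\eta]$ has order $-2$. Therefore, on $\mathbf R^{d-1}$,

$$
\eta w^j=-K_0(\eta g^j)+p^j+q^j,\qquad\|p^j\|_{H^2}\le C,\qquad\|q^j\|_{H^1}\to0. \tag{5.5}
$$

*Step 3: compactness.* Let $\delta_hu:=u(\cdot+h)-u$. By (3.3) and a direct expansion,

$$
0\le\eta\,\eta(\cdot+h)\,\delta_hg^j\,\delta_hw^j=\delta_h(\eta g^j)\,\delta_h(\eta w^j)-\delta_h\eta\,\delta_h(\eta g^jw^j).
$$

Integration gives

$$
\int\delta_h(\eta g^j)\,\delta_h(\eta w^j)\,d\xi\ge\int(\delta_{-h}\delta_h\eta)\,\eta g^jw^j\,d\xi\ge-C|h|^2 .
$$

We multiply by $|h|^{-d}$ and integrate over $|h|<\rho$, where $0<\rho\le1$. The resulting Fourier multiplier $\int_{|h|<\rho}|e^{ih\cdot\zeta}-1|^2|h|^{-d}\,dh$ is comparable to $\min\{\rho|\zeta|^2,|\zeta|\}$. Now insert (5.5). We bound the multiplier by $C\rho|\zeta|^2$ in the term with $p^j$, and by $C|\zeta|$ in the term with $q^j$. This gives

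$$
\int\frac{\min\{\rho|\zeta|^2,|\zeta|\}}{(1+|\zeta|^2)^{1/2}}\,\big|\widehat{\eta g^j}\big|^2\,d\zeta\le C\rho+C\|q^j\|_{H^1}. \tag{5.6}
$$

In particular, $\limsup_j\int_{|\zeta|>1/\rho}|\widehat{\eta g^j}|^2\,d\zeta\le C\rho$. The functions $\eta g^j$ are uniformly bounded and supported in $D_3$, so a subsequence converges strongly in $L^2$.

Pass to the limit in (5.6), divide by $\rho$, and let $\rho\searrow0$. We find that the limit belongs to $H^{1/2}(\mathbf R^{d-1})$. On $D_2$ it takes only the values $\lim_j\alpha_k(t_j)$, so it is constant there by Theorem 2.1(e). But each $g^j$ takes two values at distance at least $\kappa$, on subsets of $D_1$ whose measures are bounded below. This contradicts the strong convergence. ∎

### Variation of the target along a line

For $g\in L^\infty(\Gamma)$ define

$$
\mathcal Z(g):=\{\eta\in H^1(\Gamma):\ \eta g\in H^1(\Gamma),\ \nabla(\eta g)=g\nabla\eta\}.
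$$

This is a closed subspace of $H^1(\Gamma)$. The relation $\eta\in\mathcal Z(g)$ is also preserved under uniformly bounded $L^1$ convergence of $g$. If $\mathcal Z(g)$ contains a function which is smooth and positive near $x$, then $g$ is constant near $x$. Put

$$
C_*:=c_0\|K\|_{L^\infty\to L^\infty},\qquad\eta_\psi:=(\psi-C_*\|\psi\|_*)_+ .
$$

**Proposition 5.3.** We have $\eta_\psi\in\mathcal Z(g_t)$ for a.e. $t\in T$.

*Proof. Step 1: the phases change only across the gaps of $T$.* Let $t<t'$ lie in $T$, and let $(t_l,t_l')$ be the components of $[t,t']\setminus T$. For a.e. $x$, the identity $g_\tau(x)=\alpha_{k(\tau,x)}(\tau)$ holds at the countably many parameters $\tau=t,t',t_l,t_l'$. The map $k(\cdot,x)$ is locally constant on the compact set $T$. Hence finitely many gaps divide $T\cap[t,t']$ into pieces on which it is constant. Since $\alpha$ is Lipschitz continuous, we obtain

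$$
e(x):=g_{t'}(x)-g_t(x)-\sum_l\big(g_{t_l'}(x)-g_{t_l}(x)\big)=\int_{T\cap[t,t']}\dot\alpha_{k(\tau,x)}(\tau)\,d\tau .
$$

By Lemma 3.3(a), $|e|\le c_0\|\psi\|_*\,|T\cap[t,t']|$. By Lemma 3.3(b), the series converges in $L^1(\Gamma)$. The operator $K$ is bounded on $L^1(\Gamma)$ by duality, so

$$
w_{t'}-w_t=|T\cap[t,t']|\,\psi-Ke+\sum_l(w_{t_l'}-w_{t_l}).
$$

With Lemma 3.3(c) we conclude that, a.e. on $\Gamma$,

$$
w_{t'}-w_t\ge|T\cap[t,t']|\,(\psi-C_*\|\psi\|_*)-|[t,t']\setminus T|\,\mu. \tag{5.7}
$$

Both sides are continuous in $(t,t')$. So (5.7) holds for all pairs outside a single null set.

*Step 2: monotonicity.* Fix $\varepsilon\in(0,1)$. Let $U$ be the set $\{\eta_\psi>\varepsilon,\ \mu<1/\varepsilon\}$ with this null set removed. The function

$$
\vartheta_\varepsilon:=\min\{(\eta_\psi-\varepsilon)_+,\ (1/\varepsilon-\mu)_+\}\in H^1(\Gamma)\cap L^\infty(\Gamma)
$$

and its gradient vanish a.e. outside $U$.

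By the Lebesgue density theorem, $T$ is covered up to a null set by countably many compact sets $T'\subset T$ with

$$
|[t,t']\setminus T|\le\tfrac14\varepsilon^2(t'-t)\qquad\text{for all }t<t'\text{ in }T' .
$$

To obtain them, take the closed set of all $t\in T$ for which the inequality holds for every $t'\in(t,t+1/N)$, and cut it into pieces of diameter less than $1/N$. Fix one such $T'$. Then (5.7) gives

$$
w_{t'}(x)-w_t(x)\ge\tfrac12\varepsilon\,(t'-t)\qquad\text{for }x\in U\text{ and }t<t'\text{ in }T'. \tag{5.8}
$$

Define $G(x):=|\{t\in T':w_t(x)\le0\}|$ for $x\in U$, and $G:=0$ elsewhere.

*Step 3: outside a null set, $G$ takes countably many values.* For a.e. $x\in U$, both (3.2) and the identity $g_t(x)=\alpha_{k(t,x)}(t)$ hold at $x$ for all $t$ in a countable dense subset of $T'$. The function

$$
t\mapsto\frac{\alpha_{k(t,x)}(t)-\underline\alpha(t)}{\overline\alpha(t)-\underline\alpha(t)}
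$$

is continuous on $T'$. It therefore equals $0$ on the relatively open set $\{t\in T':w_t(x)<0\}$, and $1$ on $\{t\in T':w_t(x)>0\}$. So these two sets have disjoint closures. By (5.8), the first lies to the left of the second, and together they cover $T'$ up to one point. Hence $G(x)=|T'\cap(-\infty,\tau)|$ for some rational $\tau$.

*Step 4: $G$ satisfies a Sobolev estimate on $U$.* Let $x,y\in U$ with $G(x)<G(y)$. The set $\{t\in T':w_t(x)>0\ge w_t(y)\}$ has measure at least $G(y)-G(x)$. It thus contains $t<t'$ with $t'-t\ge\frac12(G(y)-G(x))$. By (5.8), $w_{t'}(x)\ge\frac12\varepsilon(t'-t)$. Lemma 5.1 at the parameter $t'$ now gives

$$
|G(x)-G(y)|\le\frac C\varepsilon\,|x-y|\,(m^*(x)+m^*(y)). \tag{5.9}
$$

Let $\Theta:\mathbf R\to[0,1]$ be Lipschitz continuous, and put $u:=\vartheta_\varepsilon\,\Theta(G)$. Then

$$
|u(x)-u(y)|\le|\vartheta_\varepsilon(x)-\vartheta_\varepsilon(y)|+\min\{\vartheta_\varepsilon(x),\vartheta_\varepsilon(y)\}\,\big|\Theta(G(x))-\Theta(G(y))\big| .
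$$

By (5.9) and Theorem 2.1(d), $u\in H^1(\Gamma)$. On a level set $\{G=c\}$ we have $u=\Theta(c)\vartheta_\varepsilon$, and hence $\nabla u=\Theta(c)\nabla\vartheta_\varepsilon$ a.e. there. By Step 3, countably many level sets cover almost all of $\Gamma$. Thus $\vartheta_\varepsilon\in\mathcal Z(\Theta(G))$. By bounded convergence,

$$
\vartheta_\varepsilon\in\mathcal Z(\chi_{\{G\le c\}})\qquad\text{for every }c\in\mathbf R. \tag{5.10}
$$

*Step 5: conclusion.* By (5.8), the sets $U\cap\{w_t=0\}$, $t\in T'$, are disjoint. So all but countably many of them are null. Let $t\in T'$ be a density point of $T'$ for which this set is null, and put $c:=|T'\cap(-\infty,t)|$.

On $U$, the inequality $w_t>0$ implies $G<c$, and $w_t<0$ implies $G>c$. By (3.2),

$$
g_t=\underline\alpha(t)+\big(\overline\alpha(t)-\underline\alpha(t)\big)\chi_{\{G\le c\}}\qquad\text{a.e. on }U .
$$

Now (5.10) shows that $\vartheta_\varepsilon\in\mathcal Z(g_t)$. This holds for a.e. $t\in T'$, and hence for a.e. $t\in T$.

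Finally, let $\varepsilon\to0$ along a sequence. Then $\vartheta_\varepsilon\to\eta_\psi$ in $H^1(\Gamma)$ by dominated convergence, since $0\le\vartheta_\varepsilon\le\eta_\psi$ and $|\nabla\vartheta_\varepsilon|\le|\nabla\eta_\psi|+|\nabla\mu|$. As $\mathcal Z(g_t)$ is closed, the proposition follows. ∎

### Main result on non-existence

**Theorem 5.4.**

(a) There is a Gaussian null set $\mathcal E\subset H^1(\Gamma)$ such that, for $F\in H^1(\Gamma)\setminus\mathcal E$, every stationary pair is trivial. For every $s\ge\frac12$, the targets in $H^s(\Omega)$ which admit a non-trivial stationary pair are contained in a meagre and Gaussian null subset of $H^s(\Omega)$.

(b) Let $a=b$ and $u_{\rm ref}\in H^{1/2}(\Omega)$. For a.e. $t\in\mathbf R$, every stationary pair for the target $u_{\rm ref}+t$ is trivial.

(c) If $u_{\rm ref}\in H^1(\Omega)$, then every stationary pair is trivial.

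*Proof.* ad (a): Let $\mathcal E_I$ be the set of all $F\in H^1(\Gamma)$ for which the minimiser $(g,\alpha)$ in $\mathcal C_I$ has a non-trivial $g$ with values in $\{\alpha_1,\dots,\alpha_M\}$. Put $\mathcal E:=\bigcup_I\mathcal E_I$. By Lemma 3.2(b), all stationary pairs are trivial if $F\notin\mathcal E$.

By Lemma 3.3, the map $F\mapsto(g,\alpha)$ is continuous from $H^1(\Gamma)$ into $L^1(\Gamma)\times\mathbf R^M$. Hence $\mathcal E_I$ is a difference of two closed sets, and so a countable union of closed sets.

Let $\mathbb G$ be a non-degenerate Gaussian measure on $H^1(\Gamma)$. Its Cameron–Martin space contains a sequence $(\psi_l)$ which is dense in $H^1(\Gamma)$. Consider the Borel sets

$$
\mathcal E_{I,l}:=\{F\in\mathcal E_I:\ \eta_{\psi_l}\notin\mathcal Z(g)\}.
$$

By Proposition 5.3, $\mathcal E_{I,l}$ meets every line in direction $\psi_l$ in a null set. Fubini's theorem gives $\mathbb G(\mathcal E_{I,l}-t\psi_l)=0$ for a.e. $t$. By the Cameron–Martin theorem, translation by $t\psi_l$ preserves $\mathbb G$-null sets. Thus $\mathbb G(\mathcal E_{I,l})=0$.

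We check that these sets cover $\mathcal E_I$. Suppose that $\eta_{\psi_l}\in\mathcal Z(g)$ for all $l$. The map $\psi\mapsto\eta_\psi$ is continuous on $H^1(\Gamma)$, so $\eta_\psi\in\mathcal Z(g)$ for all $\psi\in H^1(\Gamma)$. Let $x\in\Gamma$. Evaluation at $x$ is unbounded in the $H^{1/2}(\Gamma)$ norm. Hence there is a smooth $\psi$ with $\psi(x)>C_*\|\psi\|_*$. Then $\eta_\psi$ is smooth and positive near $x$, and $g$ is constant near $x$. So $g$ is trivial. This proves that $\mathbb G(\mathcal E)=0$.

For $s\geq\frac12$, the affine map $u_{\rm ref}\mapsto F$ from $H^s(\Omega)$ to $H^1(\Gamma)$ is continuous with dense range. It therefore maps non-degenerate Gaussian measures to non-degenerate Gaussian measures, and the preimage of $\mathcal E$ is Gaussian null. In particular, this preimage has empty interior. It is a countable union of closed sets, so it is meagre.

ad (b): Here $C_*=0$. The function $\psi:=P^*1$ is smooth, and it is positive by Hopf's lemma. So $\eta_\psi=\psi$, and $\eta_\psi\in\mathcal Z(g_t)$ implies that $g_t$ is trivial. By Proposition 5.3, $F+t\psi\notin\mathcal E$ for a.e. $t$.

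ad (c): We adapt the regularity argument of Brezis and Stampacchia [5]. Let $(g,\alpha)$ minimise $E_F$ in $\mathcal C_I$. By (2.2),

$$
w=F'-\tfrac12(1-\Delta_\Gamma)^{-1/2}g,\qquad F':=F-Q'g\in H^{3/2}(\Gamma).
$$

Let $H_\tau:=\tau^{-1}(1-e^{\tau\Delta_\Gamma})$. The heat kernel is symmetric and non-negative, with integral one. Hence (3.3) gives $\langle H_\tau g,w\rangle\ge0$. Put $N_\tau^2:=\langle H_\tau(1-\Delta_\Gamma)^{-1/2}g,g\rangle$. Since $0\le H_\tau\le-\Delta_\Gamma$, the spectral theorem yields

$$
\tfrac12N_\tau^2\le\langle H_\tau g,F'\rangle\le CN_\tau\|F'\|_{H^{3/2}} .
$$

Letting $\tau\searrow0$ shows that $g\in H^{1/2}(\Gamma)$. If $g$ takes finitely many values, it is trivial by Theorem 2.1(e). Lemma 3.2(b) completes the proof. ∎

**Remark 5.5.** Let $\mathcal O$ be the set of targets for which no trivial control is optimal. The infimum of $E_F$ over all pairs and its minimum over trivial pairs are both continuous in $F\in L^1(\Gamma)$. So $\mathcal O$ is open.

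It is non-empty in every $H^s(\Omega)$, $s\ge0$, as soon as some admissible $\alpha$ has $\alpha_i<\alpha_j$. Indeed, take $F=NF_0$, where $F_0\neq0$ is smooth and has mean zero on each component of $\Gamma$. Trivial pairs have $E_F\ge0$. The partition with $S_j=\{F_0>0\}$ and $S_i=\{F_0\le0\}$ has $E_F\to-\infty$ as $N\to\infty$. Thus $\mathcal O$ is non-empty in $L^2(\Omega)$, and it contains smooth targets by density.

Within $\mathcal O\cap H^s(\Omega)$, problem (1.1) is therefore solvable for almost every target if $s<\frac12$, for almost none if $\frac12\le s<1$, and for none if $s\ge1$. When it is not solvable, no minimising sequence of partitions has a convergent subsequence. By compactness in $BV$, the perimeter then tends to infinity along every minimising sequence.

## 6 Two examples

### Reconstruction of a given partition

Let $a=b$ and $u_{\rm ref}=u_{S,\alpha}$, where the sets $S_k$ have Lipschitz boundaries and $\alpha_S$ is non-trivial. This is the setting of the numerical tests in [18]. The partition $S$ is optimal, and the target lies in $\mathcal O$. Since $\alpha_S\in H^{\sigma}(\Gamma)$ for all $\sigma<\frac12$, the target belongs to $H^s(\Omega)$ for all $s<1$.

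So $H^1(\Omega)$ in Theorem 5.4(c) cannot be replaced by $H^s(\Omega)$ with $s<1$. On the other hand, by Theorem 5.4(b), the problem with target $u_{\rm ref}+t$ has no solution for almost every sufficiently small $t$.

### Noisy targets on the ball

Let $\Omega$ be the unit ball. Let $Y_{kl}$, $1\le l\le N_k$, be a basis of the homogeneous harmonic polynomials of degree $k\ge0$, orthonormal in $L^2(\Gamma)$. Let $Z_{kl}$ be independent standard normal variables. Let $\nu_k>0$ satisfy $\sum_kN_k\nu_k^2/(k+1)<\infty$. For $u_0\in H^{1/2}(\Omega)$, consider the random target

$$
u_{\rm ref}:=u_0+\sum_{k,l}\nu_kZ_{kl}Y_{kl}\in L^2(\Omega).
$$

**Corollary 6.1.**

(a) If $\sum_kN_k\nu_k^2=\infty$, then almost surely (1.1) has a solution.

(b) If $\sum_kN_k\nu_k^2<\infty$, then almost surely every stationary pair is trivial.

*Proof.* We have $P^*Y_{kl}=Y_{kl}/(2k+d)$. The noise therefore contributes to $F$ the field

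$$
X=\sum_{k,l}\frac{\nu_k}{2k+d}\,Z_{kl}Y_{kl}.
$$

In case (b), the law of $X$ is a non-degenerate Gaussian measure on $H^1(\Gamma)$, and Theorem 5.4(a) applies.

In case (a), rotation invariance shows that $\sum_l|Y_{kl}(x)-Y_{kl}(y)|^2$ depends only on $|x-y|$, and that

$$
\frac{\sum_l|Y_{kl}(x)-Y_{kl}(y)|^2}{|x-y|^2}\to\frac{N_k\,k(k+d-2)}{(d-1)|\Gamma|}\qquad\text{as }|x-y|\to0 .
$$

By Fatou's lemma, $X$ satisfies the hypothesis of Lemma 4.2. Now apply Theorem 4.3(a). ∎

The dividing line is thus whether the noise has boundary values in $L^2(\Gamma)$. If $\mathcal O$ is non-empty, it has positive probability in both cases, because the law of $F$ has full support in $H^{1/2}(\Gamma)$. On the disc with $\nu_k=(k+1)^{-\beta}$, $\beta>0$, the problem is then almost surely solvable if and only if $\beta\le\frac12$.

## 7 Conclusion

On smooth domains in dimension two and three, the piecewise constant Dirichlet control problem is generically solvable for targets in $H^s(\Omega)$ with $0\le s<\frac12$. From $s=\frac12$ on, its optimality system generically has no non-trivial solution. For such targets, unless a trivial control is optimal, minimising sequences of partitions have unbounded perimeter.

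We have not determined how irregular the optimal interfaces below the threshold are. Their Hausdorff dimension for the targets of Corollary 6.1(a) is a natural next question. Domains with corners are also not covered, since our proof uses the pseudodifferential description of $K$.
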